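# THE OUTERMOST LIMIT IN THE PROGRAM MINIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Schubert proved that k iterated limits suffice to find minimal programs if the program descriptions are k-limiting decidable and programs are k-limiting r.e. in order of length. Descriptions which are only k-limiting *refutable*, as infinite input-output lists are for k = 1, cost his method a further limit. For binary programs of minimal length n, it bounds the number of trials in that limit only by $2^{n+1}$. Here his theorem is extended so that a randomized search, which always succeeds, makes $O(n^2)$ trials on average. For input-output lists on any optimal machine, with one inner limit and $e\le n$ excess bits allowed, the best worst-case number of trials is then determined. It is $\Theta(n/(e+1))$ for total functions, with or without randomization. For partial functions, where any program extending the function is accepted, it is $\Theta(n^2/(e+1))$ in expectation with randomization and $\Theta(2^n/(e+1))$ without.

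**KEY WORDS AND PHRASES:** minimal programs, iterated limiting recursion, mind changes, randomized inference, optimal machines, intersecting families.

## 1. INTRODUCTION

Schubert [1] asked how many applications of Gold's limit operator [2] are needed to find a shortest program meeting a given description. His main result (Theorem 3 of [1]) is that k limits are enough whenever k limits can test programs against descriptions and enumerate programs by length. Its chief application (his Theorem 7) finds a minimal program for an infinite input-output list with two limits. Gold's work shows that one will not do. Later studies located such problems more precisely. Criscuolo, Minicozzi and Trautteur [3] related iterated limits to the arithmetical hierarchy, and Brattka [4] investigated the Weihrauch degree of finding minimal indices of total functions.

The present paper refines the question in two ways. First, the programs tried in the outermost limit are counted. A single trial means that this limit is superfluous, so Schubert's theorem becomes the one-trial case of a quantitative one. Second, the answer may exceed the minimal length by e bits. For input-output lists of minimal length at most n on an optimal machine, and $0\le e\le n$, the best worst-case number of trials turns out to be as follows.

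| | deterministic | randomized (expected) |
|---|---|---|
| total functions | $\Theta(n/(e+1))$ | $\Theta(n/(e+1))$ |
| partial functions | $\Theta(2^n/(e+1))$ | $\Theta(n^2/(e+1))$ |

Two lines of earlier work are close to this one. Freivalds, Barzdins and Podnieks [5] obtained logarithmic mind-change bounds, in terms of the index, for deterministic and probabilistic identification in r.e. classes of total functions. Their answers need not be minimal, but the use of chance to save mind changes, on which Theorem 1 rests, goes back to that work. The second line concerns short lists. Bauwens et al. [6] compute from a string a list of quadratic size containing a nearly shortest program for it. Teutsch and Zimand [7] asked for an analogue for functions, and Vereshchagin [8] showed that lists computed recursively from a program must be exponentially long. The lists considered here are enumerated with the help of a limit, so that lower bound does not apply to them. I know of no earlier determination of the entries in the table.

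Section 2 establishes the properties of programs which separate total from partial functions. Section 3 proves the general theorem, then the remaining upper bounds, and then the lower bounds. The concluding remarks apply the results to communities of inductive machines.

## 2. PROGRAMS FOR TOTAL AND PARTIAL FUNCTIONS

A machine M computes the partial function $\phi_x$ with program x. As in [1], x is a *program for* f if $\phi_x$ extends f, and a length measure $|x|$ gives each length to only finitely many programs. A *description* $\delta$, coded as an integer or a total function, expresses a property of programs. A program with the property *realizes* $\delta$. The least length of a realizing program is written $\ell(\delta)$. A realizing program of length at most $\ell(\delta)+e$ is *e-minimal*.

An *I/O list* is an infinite sequence of pairs $(y_t,z_t)$, with repetitions allowed. It is realized by x if $\phi_x(y_t)=z_t$ for all t. Only realizable lists are admitted as problem instances. A list is *total* if every input occurs in it.

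M is *optimal* in Schnorr's sense [9] if its programs are the binary strings, $|x|$ counts bits, and for every partial recursive $\psi(x,y)$ there is a recursive $\pi$ with $\phi_{\pi(x)}=\lambda y\,\psi(x,y)$ and $|\pi(x)|\le|x|+O(1)$. Throughout this section M is optimal. Cardinality is written #. An integer r has a self-delimiting code of $2\log_2(r+1)+O(1)$ bits.

The first lemma adapts the counting and tree arguments of Chaitin [10] and Loveland [11].

**Lemma 1.** There are positive integers b and $c_1$ with the following properties.

(i) No total function has more than b minimal programs.

(ii) From j one can compute a finite set $C_j$ of programs of length at most $j+c_1$. It contains at most one program for any total f, and contains one if f has a program of length at most j.

**Proof.** For $0\le r\le j$, consider the finite sequences, viewed as functions on initial segments of N, which have at least $2^r$ programs of length at most j. They form a tree, r.e. uniformly in j and r. Incomparable nodes have no common program, so every antichain has fewer than $2^{j+1-r}$ members.

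Enumerate the tree without repetition, parents before children, and label its nodes. The root gets a new label. The first child of a node inherits that node's label, and each later child gets a new one. At every moment each label occupies a chain ending in a leaf of the part enumerated. Hence fewer than $2^{j+1-r}$ labels are used, and they may be taken to be strings u of $j+1-r$ bits.

Let $\tau_{r,u}$ be the union of the nodes labelled u. Since r and u determine j, this function is partial recursive uniformly in r and u. By optimality we can compute a program for exactly $\tau_{r,u}$ of length at most
$$j-r+2\log_2(r+1)+c_1 .$$
Distinct labels in use occur on incomparable nodes, so they cannot yield the same total function. If a total f has $2^r$ programs of length at most j, all its initial segments are nodes. Some label u occurs on infinitely many of them, and then $\tau_{r,u}=f$.

Taking r = 0 gives (ii). For (i), let f have m minimal programs, of length j, and take $r=\lfloor\log_2m\rfloor$. Minimality gives $r\le 2\log_2(r+1)+c_1$, which bounds m. ∎

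Partial functions call for a combinatorial estimate. A *p-random* subset of a finite set I contains each element independently with probability p. Always $0<p<1/2$, and $\theta=p/(1-p)$. The next bound is known from Frankl's random walk method [12]. The proof given is an induction in the manner of Talagrand [13].

**Lemma 2.** Let $\mathcal A$ be a family of subsets of I, any two of which (equal or not) share at least r elements. Then a p-random set belongs to $\mathcal A$ with probability at most $\theta^r$.

**Proof.** Write $\mu$ for the probability. We show by induction on #I that $\mu(\mathcal A)\mu(\mathcal B)\le\theta^{2r}$ whenever every member of $\mathcal A$ shares at least r elements with every member of $\mathcal B$. This is trivial if $r\le0$ or a family is empty, which covers $I=\emptyset$.

Otherwise close both families upward and fix $i\in I$. Let $a_0\le a_1$ be the conditional probabilities of $\mathcal A$ given that i is absent and present, respectively. Define $b_0\le b_1$ likewise. By induction,
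$$a_0b_1\le\theta^{2r},\qquad a_1b_0\le\theta^{2r},\qquad a_1b_1\le\theta^{2r-2}.$$
Thus $w=\max(a_0/a_1,\,b_0/b_1,\,\theta^2)$ lies in $[\theta^2,1]$ and satisfies $a_1b_1w\le\theta^{2r}$. Consequently
$$\mu(\mathcal A)\mu(\mathcal B)=(1-p)^2(a_0+\theta a_1)(b_0+\theta b_1)\le(1-p)^2\theta^{2r}\,\frac{(w+\theta)^2}{w}.$$
The last fraction is convex in w and equals $(1+\theta)^2=(1-p)^{-2}$ at both endpoints. ∎

A lower bound for I/O lists must cope with programs which combine many others, by majority vote or by any other rule. Lemma 3 constructs lists on which every program from a given finite set depends on a typically small set of specially prepared functions.

Fix a standard numbering $\chi_0,\chi_1,\ldots$ of the partial recursive functions from strings to integers, and put $\psi_i(y)=\chi_y(i)$. By optimality there is an integer $c\ge0$, fixed from now on, such that each $\psi_i$ has a program of length at most $|i|+c$. Let $W_d$ be the d-th set r.e. in the halting set $\emptyset'$, strings being identified with integers where convenient.

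**Lemma 3.** Let I be a finite set of strings and A a finite set of programs. There are sets $R_a(S)\subseteq S$, for $a\in A$ and $S\subseteq I$, with the following properties.

(i) If S is p-random, then $\Pr[\#R_a(S)\ge r]\le\theta^r$ for all $r\ge1$.

(ii) Let $U\subseteq S\subseteq I$ and $V_d=U-W_d$. There are sequences of pairs $\delta_d$, recursive uniformly in d, such that $\psi_i$ contains all pairs of $\delta_d$ for each $i\in V_d$, and $R_a(S)$ meets $V_d$ for each $a\in A$ realizing $\delta_d$.

**Proof.** Say that $X\subseteq I$ *defeats* a if there is an input y with $\phi_a(y)=0$ and $\psi_i(y)=1$ for all $i\in X$. Any subset of a defeating set is defeating. If S defeats a, put $R_a(S)=\emptyset$. Otherwise let $R_a(S)$ be a smallest $R\subseteq S$ such that $(I-S)\cup R$ does not defeat a. Such sets exist, since R = S is one.

(i) Suppose $R_a(S)$ and $R_a(S')$ both have at least $r\ge1$ members. Then neither S nor $S'$ defeats a. The set $(I-S)\cup(S\cap S')$ contains $S'$, so it does not defeat a either. Hence $\#(S\cap S')\ge r$, and Lemma 2 applies.

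(ii) The relation of defeat between subsets of I and members of A is a finite table, which may be built into an algorithm. We claim that from an r.e. index of $T\subseteq I$ one can compute an input y such that

(1) $\psi_i(y)=0$ for all $i\in T$;

(2) if $a\in A$ and $\phi_a(y)=0$, then $I-T$ defeats a.

The device is familiar from the Rice–Shapiro theorem. By the Recursion Theorem, define $\chi_y$ with knowledge of y. At stage s give it the value 0 on $T^s$, the part of T enumerated so far. Then check whether some $a\in A$ outputs 0 on y within s steps although $I-T^s$ does not defeat a. If so, give $\chi_y$ the value 1 on $I-T^s$ and stop. But in that event y itself would show that $I-T^s$ defeats a. So the construction never stops, which gives (1), and (2) follows by taking s large.

Since $V_d$ is $\Pi_2$ uniformly in d, it is the intersection of uniformly r.e. sets $U\supseteq T_0\supseteq T_1\supseteq\cdots$. As U is finite, $T_t=V_d$ for large t. Let $y_t$ be the input obtained from $T_t$. The sequence $\delta_d$ begins with one pair $(y,1)$ for each $a\in A$ defeated by S, where y is a fixed witness of the defeat. It continues with all the pairs $(y_t,0)$.

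If $i\in V_d$, then $\psi_i$ contains every one of these pairs. Now let $a\in A$ realize $\delta_d$. The initial pairs show that S does not defeat a, and (2) shows that $I-V_d$ does. If $R_a(S)$ missed $V_d$, then $(I-S)\cup R_a(S)$ would be a subset of $I-V_d$ and so would defeat a, contrary to its definition. ∎

## 3. THE NUMBER OF TRIALS IN AN ITERATED LIMIT

**Definitions.** Following [1], F is *k-limiting recursive* on $\Delta$ if some $F^*$ recursive on $\Delta\times N^k$ satisfies
$$(\forall^\infty n_1)\cdots(\forall^\infty n_k)\,[F(\delta)=F^*(\delta,n_1,\ldots,n_k)]\qquad(\delta\in\Delta).$$
Here $\forall^\infty$ means "for all but finitely many". A predicate is *k-limiting decidable* if its characteristic functional is k-limiting recursive.

We use the equivalent condition that one oracle machine computes $F(\delta)$ from the jump $\delta^{(k)}$ for all $\delta\in\Delta$ (cf. [3]). One direction is the limit lemma, iterated. For the other, $F(\delta)=z$ holds iff $F^*=z$ holds under the prefix in which every second $\forall^\infty$ is replaced by "for infinitely many". That prefix contracts to $\Sigma_{k+1}$, and Post's theorem applies.

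A set $\Delta$ of descriptions is *uniformly k-limiting refutable* if there is a k-limiting decidable Q such that x realizes $\delta$ iff $(\forall t)\,Q(\delta,x,t)$. The programs *surviving* at stage s form the set
$$P_s=\{x\mid(\forall t\le s)\,Q(\delta,x,t)\}.$$
Uniformly k-limiting decidable descriptions are the case in which Q ignores t. I/O lists are uniformly 1-limiting refutable, with Q saying $\phi_x(y_t)=z_t$.

Chance is supplied by an array $\omega$ of independent integers, $\omega(i,m)$ being uniform on $\{1,\ldots,m\}$. A *trial procedure of order k* is a k-limiting recursive functional $G(\delta,\omega,s)$ whose values are programs or blanks. It is *deterministic* if it ignores $\omega$. It *finds* e-minimal programs if, for every $\delta\in\Delta$ and every $\omega$, its value is eventually constant in s and e-minimal. Its *trials* are the terms left after deleting blanks and then consecutive repetitions. Write $H(m)=1+1/2+\cdots+1/m$.

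**Theorem 1.** Let any machine and length measure be given, together with a set $\Delta$ of realizable, uniformly k-limiting refutable descriptions. Let $B_0,B_1,\ldots$ partition the programs into nonempty finite blocks whose canonical indices are k-limiting recursive. Assume that $|x|\le|y|+e$ whenever $x\in B_i$, $y\in B_j$ and $i\le j$.

Then a trial procedure of order k finds e-minimal programs with an expected number of trials at most $\sum_{i\le m}H(\#B_i)$, where $B_m$ is the first block containing a realizing program. If $\Delta$ is uniformly k-limiting decidable, one trial suffices.

**Proof.** Order each block uniformly at random, concatenate the blocks, and let $G(\delta,\omega,s)$ be the first member of $P_s$. The value moves only forward and settles on the first realizing program, which is e-minimal. If Q ignores t, the value never moves.

Fix $\delta$ and a block. Independently of $\omega$, name its members $x_1,x_2,\ldots$ in nonincreasing order of the stage at which they are refuted, with realizing programs first. Whenever $x_r$ survives, so do $x_1,\ldots,x_{r-1}$. Thus $x_r$ can be tried only if it precedes all of them in the random order, which has probability $1/r$. Sum over $B_0,\ldots,B_m$. ∎

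An enumeration in order of nondecreasing length gives singleton blocks with e = 0, once repetitions are removed. The procedure is then deterministic, and the last sentence of the theorem is Schubert's Theorem 3.

**Corollary 1.1.** Let programs be the binary strings, measured in bits, and let $\Delta$ be as in Theorem 1. Then e-minimal programs can be found with an expected number of trials at most $(n/(e+1)+1)(n+e+2)$, where $n=\ell(\delta)$.

**Proof.** Let each block consist of e + 1 consecutive lengths. Then $m\le n/(e+1)$, and each of $B_0,\ldots,B_m$ has fewer than $2^{n+e+1}$ members. ∎

Total functions permit fewer trials, and need no randomization. In the next two theorems $n=\ell(\delta)$. The procedures receive e but not n, and the implied constants depend only on M.

**Theorem 2.** On an optimal machine, a deterministic trial procedure of order 1 finds e-minimal programs for total I/O lists with $O(n/(e+1)+1)$ trials. If trials may be finite sets, the set of all minimal programs can be found with $O(n+1)$ trials.

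**Proof.** Let $F_0,F_1,\ldots$ be a recursive sequence of finite sets of programs. Suppose that $F_m$ is the first to contain a realizing program and that it contains at most b of them, with b as in Lemma 1.

At stage s take the least i with $F_i\cap P_s\ne\emptyset$. Propose this intersection if it has at most b members, and a blank otherwise. The index i never decreases, and for fixed i the proposals only shrink. So there are at most $b(m+1)$ trials, and the last is the set of realizing programs in $F_m$. To propose a single program, take the least member of the set.

If $e<2c_1$, let $F_i$ consist of all programs of length i. Then m = n, and Lemma 1(i) applies. This also proves the second assertion.

If $e\ge2c_1$, put $g=e-c_1+1\ge(e+1)/2$ and $F_i=C_{ig}$. By Lemma 1(ii), $m\le\lceil n/g\rceil$. The members of $F_m$ therefore have length at most $n+g-1+c_1=n+e$. ∎

**Theorem 3.** On an optimal machine, a deterministic trial procedure of order 1 finds e-minimal programs for arbitrary I/O lists with $O(2^n/(e+1)+1)$ trials.

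**Proof.** We apply the amalgamation method [14] to small groups. List the strings in order of length as $x_0,x_1,\ldots$. Given i and a string v of $g\ge1$ bits, consider the algorithm which runs in parallel those $x_{ig+h}$, $0\le h<g$, for which $v_h=1$, and returns the first output. It is specified by $0^g1vx_i$. Optimality gives it a program of length at most $2g+|x_i|+c_2$, for a constant $c_2$.

From $\delta'$ we can decide whether a program ever halts with a wrong output on a listed input. Let v select the members of group i which never do, and call the resulting program $a_i$. If the group contains a realizing program, $a_i$ realizes $\delta$.

At stage s propose the first $a_i$ in $P_s$. If $x_q$ is minimal, the proposals settle on a realizing $a_i$ with $i\le q/g<2^{n+1}/g$. Its length is at most $n+2g+c_2$. Take $g=\lfloor(e-c_2)/2\rfloor$ when this is positive. For the finitely many other e, use Theorem 1 with singleton blocks. ∎

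The lower bounds will be proved for a wider class of methods. A *generator* is a $\Sigma_2$ relation $x\in L(\delta,\omega)$. The programs tried by a trial procedure of order 1 form a generator. Put $w_\delta(x)=\Pr[x\in L(\delta,\omega)]$, so that the expected size of L is $\sum_xw_\delta(x)$.

For rational q, the relation $w_\delta(x)>q$ is $\Sigma_2$ in $\delta$. Indeed, a $\Sigma_2$ event is an increasing union of $\Pi_1$ events, and the assertion that a $\Pi_1$ event has probability at least a given rational is $\Pi_1$.

Call L *(n,e)-successful* on a class of lists if, for each $\delta$ in the class with $\ell(\delta)\le n$, it contains an e-minimal program with probability at least 1/2. It need not indicate which member is correct.

**Theorem 4.** Let M be optimal, $n\ge c$ and $e\ge0$. Suppose a deterministic generator L contains a realizing program of length at most n + e for every I/O list with $\ell(\delta)\le n$. Then for some recursive list with $\ell(\delta)\le n$,
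$$\#L(\delta)\ge\frac{2^{n-c}}{7(e+c+2)}.$$

**Proof.** Apply Lemma 3 with I the set of $K=2^{n-c}$ strings of length n − c, and A the set of programs of length at most n + e. Put $h=e+c+2$, so that $\#A<2^{h-1}K$.

Let S be 1/5-random, so that $\theta=1/4$, and put $Z=\sum_{a\in A}\max(\#R_a(S)-h,\,0)$. By Lemma 3(i),
$$\mathrm E Z\le2^{h-1}K\sum_{r>h}4^{-r}=2^{-h}K/6\le K/24 .$$
Since $1/5-1/24>1/7$, we can fix S with $\#S-Z\ge K/7$. Write $R_a$ for $R_a(S)$. If m of the sets $R_a$ cover S, then $\#S\le hm+Z$, so $m\ge K/(7h)$.

Take U = S in Lemma 3(ii). By the Recursion Theorem relative to $\emptyset'$, there is a d for which $W_d$ is produced as follows. Enumerate $L(\delta_d)\cap A$. When a appears, add $R_a$ to $W_d$, unless this would exhaust S, in which case stop permanently.

Then $V_d\neq\emptyset$, so $\delta_d$ is realizable with $\ell(\delta_d)\le n$. Hence some $a\in L(\delta_d)\cap A$ realizes it. The set $R_a$ meets $V_d$, so it was never added. The process must therefore have stopped, and the sets $R_a$ with $a\in L(\delta_d)\cap A$ cover S. ∎

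Against randomized generators, elements are deleted according to their weight.

**Lemma 4.** Let $U_1,\ldots,U_m$ be disjoint nonempty finite sets with union U, and let $V_d=U-W_d$. Let weights $w_d(i)\ge0$ be given for $i\in U$, with "$w_d(i)>q$" r.e. in $\emptyset'$. From the sets and an index of this relation one can compute a d with $V_d\ne\emptyset$ and the following property. If the first nonempty $V_d\cap U_j$ has total weight greater than 1/3, then U has total weight at least $\frac13\sum_jH(\#U_j)$.

**Proof.** Use the Recursion Theorem, relative to $\emptyset'$ and with parameters, to enumerate $W_d$ with knowledge of d. Begin with V = U. While V has at least two members, let Y be the first nonempty $V\cap U_j$, search for $i\in Y$ with $w_d(i)>1/(3\,\#Y)$, and move it from V to $W_d$.

If a search never ends, then $V_d=V$ and Y has weight at most 1/3. Under the stated condition, then, all searches end, and the one remaining element has weight greater than 1/3. So for every j the elements of $U_j$ have weights exceeding $1/(3\,\#U_j),\ldots,1/6,1/3$ respectively. ∎

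**Theorem 5.** For every optimal M there are $\varepsilon>0$ and $n_0$ with the following property. If $n\ge n_0$ and $0\le e\le n$, every generator which is (n,e)-successful on I/O lists has expected size at least $\varepsilon n^2/(e+1)$ on some recursive list with $\ell(\delta)\le n$.

**Proof.** Put $D=e+c+6$. Let J consist of those numbers $n-c,\ n-c-D,\ n-c-2D,\ldots$ which are at least 3n/4. For large n, $\#J\ge n/(5D)$. Apply Lemma 3 with I the strings whose lengths are in J, and A the programs of length at most n + e.

Let S be p-random with $p=2^{-n/2}\le1/4$, and write $R_a=R_a(S)$. Then $\theta\le2p$, and $\mathrm E\,\#R_a\le\theta/(1-\theta)\le2p$. Let $S_j$ be the set of strings of length j in S. Call $j\in J$ *good* if

(a) $\#R_a\le4$ for all $a\in A$;

(b) $\#S_j\ge p2^j/2$;

(c) $\sum_{|a|\le j-6}\#R_a\le p2^j/4$.

Condition (a) fails with probability at most $2^{2n+1}(2p)^5=64\cdot2^{-n/2}$. By Chebyshev's inequality, (b) fails with probability at most $4/(p2^j)\le4\cdot2^{-n/4}$. The sum in (c) has expectation at most $p2^j/16$, so (c) fails with probability at most 1/4. For large n each j is thus good with probability at least 1/2. Fix an S for which at least half of J is good.

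For good j put
$$U_j=S_j-\bigcup_{|a|\le j-6}R_a ,$$
so that $\#U_j\ge p2^j/4\ge2^{n/4-2}$. Let U be the union of these sets and take $\delta_d$ from Lemma 3(ii). Give $i\in U$ the weight
$$w_d(i)=\sum_{a\in A,\ i\in R_a}w_{\delta_d}(a).$$
Obtain d from Lemma 4, with the $U_j$ in increasing order of j. Let j be least with $V_d\cap U_j\ne\emptyset$. Then $\delta_d$ is realizable and $\ell(\delta_d)\le j+c\le n$.

Let a be e-minimal for $\delta_d$. Its length is at most $j+c+e=j+D-6$. Hence $a\in A$, and $R_a$ meets $V_d$. But $R_a$ misses every $U_{j'}$ with $j'>j$, because $j'\ge j+D$. So $R_a$ meets $V_d\cap U_j$.

By success, the numbers $w_{\delta_d}(a)$ for e-minimal a sum to at least 1/2. Therefore $V_d\cap U_j$ has weight at least 1/2. Condition (a), Lemma 4 and $H(m)\ge\ln m$ now give
$$4\sum_{a\in A}w_{\delta_d}(a)\ \ge\ \sum_{i\in U}w_d(i)\ \ge\ \frac13\cdot\frac n{10D}\Big(\frac n4-2\Big)\ln2 .$$
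Since $D\le(c+6)(e+1)$, the theorem follows. ∎

The last lower bound is an analogue, for total functions and one limit higher, of the linear bound of Beigel et al. [15] on enumerating the Kolmogorov complexity of strings.

**Theorem 6.** Let M be optimal and let the generators $L_{n,e}$ be $\Sigma_2$ uniformly in n and e. There is an $\varepsilon>0$, depending on M and on this family, with the following property. If n is a sufficiently large power of 2 and $L_{n,e}$ is (n,e)-successful on total lists, then its expected size is at least $\varepsilon n/(e+1)$ on some recursive total list with $\ell(\delta)\le n$.

**Proof.** Let D be an integer parameter with $e<D\le n/8$. Put $J=\{j\mid n/2\le jD\le n-D\}$, so that $\#J\ge n/(4D)$. As in Lemma 3, write $V_d=J-W_d$ as the intersection of uniformly r.e. sets $J\supseteq T_0\supseteq T_1\supseteq\cdots$.

For each d enumerate a set $E_d$, without an oracle. At stage s look for an input $y\le s$ not yet in $E_d$ and an unused program a, with $|a|<n$, such that

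- a outputs 0 on y within s steps, and
- $|a|<jD$ for all $j\in T_y^s$.

If there are such pairs, take the least, put y into $E_d$ and declare a used.

Each program is used at most once, so $E_d$ is finite, and $\emptyset'$ computes its canonical index uniformly. Let $\delta_d$ list its characteristic function $f_d$ in the natural order. Apply Lemma 4 to the singletons $\{j\}$, $j\in J$, in increasing order, with weights
$$w_d(j)=\sum_{jD\le|a|<(j+1)D}w_{\delta_d}(a).$$
This gives a d computable from n, e and D. Let $j=\min V_d$.

First, $\ell(\delta_d)\ge jD$. A used program is wrong at the input for which it was used. Suppose an unused a with $|a|<jD$ computed $f_d$. Choose $y\notin E_d$ with $T_y=V_d$. The pair (y, a) would qualify at every sufficiently late stage, so the enumeration would never finish.

Second, $\ell(\delta_d)$ is not much larger than jD. Call the entry of y at stage s *late* if $j\in T_y^s$. Each late entry uses a program shorter than jD, so the number u of late entries is less than $2^{jD}$. Write down self-delimiting codes of e and D, followed by u in exactly jD bits. This string determines j, then n (the least power of 2 exceeding jD), and then d.

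To compute $f_d(y)$ from the string, run the enumeration until u late entries have occurred and j has appeared in $T_y$. Both things happen, and afterwards y cannot enter $E_d$. By optimality,
$$\ell(\delta_d)\le jD+4\log_2(D+1)+c_3 ,$$
where $c_3\ge0$ depends only on M and the family.

Now choose the least positive D with $D>e+4\log_2(D+1)+c_3$. Then $D=O(e+1)$. If $D\le n/8$, we have $\ell(\delta_d)\le n$, and all e-minimal programs have lengths in $[jD,(j+1)D)$. Hence $w_d(j)\ge1/2$, and by Lemma 4 the expected size is at least $\#J/3\ge n/(12D)$. If $D>n/8$, then $n/(e+1)$ is bounded, and it suffices that the expected size on the zero function is at least 1/2. ∎

Corollary 1.1 and Theorems 2–6 establish the table in Section 1, for procedures which take e as an input. For its first row, use Theorem 6 at the largest power of 2 not exceeding n. The constant in that lower bound may depend on the procedure. All the other constants depend only on M.

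Two consequences concern the general theorem. The first shows that it cannot be improved at any level $k\ge1$.

**Corollary 5.1.** Let M be optimal and $k\ge1$. There is a uniformly k-limiting refutable set of finite descriptions, specifying only input-output behaviour, for which the bounds of Theorems 4 and 5 hold against $\Sigma_{k+1}$ generators. They therefore hold against trial procedures of order k.

**Proof.** Take as descriptions the indices, relative to $\emptyset^{(k)}$, of realizable I/O lists. Let $W_d$ now be r.e. in $\emptyset^{(k)}$. In Lemma 3 let $T_t$ be U minus the elements entering $W_d$ within t steps. The oracle computes an r.e. index of $T_t$, so an index of $\delta_d$ relative to it is computable from d. The assertion that a $\Sigma_{k+1}$ event has probability greater than q is $\Sigma_{k+1}$, by induction on the argument given above for $\Sigma_2$. The proofs of Lemma 4 and Theorems 4 and 5 then apply with $\emptyset^{(k)}$ in place of $\emptyset'$. ∎

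The second measures the outermost limit in bits. Give a machine the oracle $\delta^{(k)}$, a bound $n\ge\ell(\delta)$, and an advice string depending on $\delta$ but not on $\omega$. Require it to halt with a minimal program with probability at least 1/2.

**Corollary 5.2.** For binary programs and realizable, uniformly k-limiting refutable descriptions, $2\lceil\log_2(n+1)\rceil$ bits of advice suffice. For I/O lists on an optimal machine and k = 1, at least $2\log_2n-O(1)$ bits are necessary, and a deterministic machine needs $n-O(1)$.

**Proof.** Let there be m minimal programs. The advice gives $\ell(\delta)$ and $r=\lceil\log_2m\rceil$, both at most n. Wait until at most $2^r$ programs of length $\ell(\delta)$ survive, and choose one at random. Conversely, the outputs under all advice strings of h bits form a generator of size at most $2^h$. Apply Theorems 5 and 4 with e = 0. ∎

## 4. REMARKS ON INDUCTION BY A COMMUNITY

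Schubert interpreted a double limit as the work of a growing community of thinkers, each taking a single limit. The results above indicate how large the community must be, on an optimal machine, before some member settles on a minimal program. Let the i-th thinker approximate the i-th trial. By the limit lemma, that thinker converges whenever the trial exists. For a total function of minimal length n, one of the first O(n) thinkers succeeds. For a partial function, $O(n^2)$ thinkers sharing a random source succeed with probability at least 1/2, by Markov's inequality.

The limits reached by the convergent members of any finite community form a generator. So in the partial case the quadratic size is necessary, and a deterministic community needs $\Omega(2^n)$ members. Theorem 4 also applies to a solitary deterministic thinker who is told a bound n on the minimal length. Amalgamation lets that thinker converge to some correct program, but in the worst case the program must be $\Omega(2^n)$ bits long.

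One natural case is not settled here. Suppose the description is itself a program, and a realizing program must compute exactly the same partial function. Such descriptions are 1-limiting refutable, so Corollary 1.1 finds a shortest equivalent binary program with $O(n^2)$ expected trials. The lower bounds of Theorems 4 and 5 use the freedom to extend a function, and I do not know whether polynomially many deterministic trials suffice without that freedom.
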